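# Limits on the Gain from Optimizing Age-Structured Vaccination: A Capacity Comparison Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

This work bounds the advantage that any vaccination strategy can have over vaccination by decreasing age. The setting is a continuous-time age-structured Susceptible-Infected-Recovered-Deceased (SIRD) model with a perfect vaccine and a limited daily capacity. Assume that contacts are reciprocal, fatality is nondecreasing with age, the epidemic is growing in every group, and the parameters have bounded heterogeneity. It is proved that the decreasing-age strategy, given a constant multiple of the capacity, causes no more deaths than the global optimum. The multiple does not depend on the number or sizes of the groups, the contact pattern, the capacity, or how small the initial prevalence is.

The sharp multiple is then found for contacts in shared settings, with a common removal rate and a small prevalence in its stable age distribution. It is

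$$\kappa^*=A+\sqrt{A^2+H-1},\qquad A=1+\frac{H}{\mathcal R-1},$$

where $\mathcal R$ is the reproduction number and $H$ measures how unequally individuals contribute to transmission. This value applies to fast campaigns when per-capita mortality is nondecreasing with age, and to all capacities when the groups are equally exposed. In the latter case, no schedule fixed in advance without knowledge of the contact matrix has a better guarantee.

**Keywords**: Epidemic control · Vaccination strategy optimization · Reciprocal contacts · Resource augmentation

## 1 Introduction

When a vaccine arrives during a growing epidemic, only a limited number of people can receive it each day, and an order must be chosen. Against COVID-19, many countries proceeded by decreasing age. This protects those most likely to die [Goldstein et al., 2021] and requires no information on who meets whom. Its drawback is that vaccinating people with many contacts can protect others indirectly [Medlock and Galvani, 2009; Rahmandad, 2022].

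Sonveaux et al. [2026] approach this dilemma through Model Predictive Control (MPC) of an age-structured SIRD model, with the aim of showing that optimization can outperform intuitive rules. In their simulation for Wallonia, MPC leads to 851 deaths, against 911 for the decreasing-age strategy. Their MPC cost is an upper bound on the minimal death toll. It leaves open how much further the optimum could go, in that population or in another one. To answer this, a lower bound valid for every strategy is needed.

Much of the literature on this question is numerical. Bubar et al. [2021] compare priority rules, and Feng et al. [2026] map the regimes in which the allocation matters. On the analytical side, Penn and Donnelly [2023a,b] prove that additional vaccination never increases deaths in a multi-group SIR model, and find optimal policies in the limits of a small vulnerable group or a small supply. Moschen and Aronna [2025] establish a bang-bang structure in a metapopulation model. Almeida et al. [2026] reduce the problem with a limited stock and an unlimited rate to a static one, which they solve for a special kernel. For vaccination before an outbreak, Duijzer et al. [2018] and Lin et al. [2024] quantify herd effects in homogeneously mixing populations. These works do not bound the advantage of an optimal rate-limited campaign uniformly over contact matrices. The difficulty is that early doses delay the epidemic, which makes later doses useful, which delays it again.

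In this paper, the advantage is measured in capacity: how much faster must the decreasing-age strategy run to match the optimum? This type of comparison is borrowed from scheduling theory [Kalyanasundaram and Pruhs, 2000]. Three results are obtained.

- For reciprocal contacts, fatality nondecreasing with age, and a growing epidemic with bounded heterogeneity, a constant factor suffices (Theorem 1).
- For contacts in shared settings, with a common removal rate and a small, stably distributed prevalence, every factor above $\kappa^*$ suffices (Theorem 2). This requires either a fast campaign with per-capita mortality nondecreasing in age, or equal exposure with fatality nondecreasing in age. In the second case, the decreasing-age strategy with no extra capacity saves asymptotically at least a fraction $1/\kappa^*$ of the lives saved by the optimum.
- The value $\kappa^*$ cannot be lowered in either case. Under equal exposure, it cannot be lowered by any schedule fixed without knowledge of the contact matrix (Theorem 3).

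Section 2 describes the model. Section 3 proves the two guarantees. Section 4 constructs the extremal populations and discusses the results, and Section 5 concludes.

## 2 Epidemiological Model

The model is the continuous-time model of Sonveaux et al. [2026]. The groups $k=1,\dots,n_a$ are numbered by increasing age, and

$$
\begin{aligned}
\dot S_k&=-\lambda_kS_k\sum_lC_{kl}I_l-u_k, & \dot R_k&=\gamma_{R_k}I_k+u_k,\\
\dot I_k&=\lambda_kS_k\sum_lC_{kl}I_l-\gamma_kI_k, & \dot D_k&=\gamma_{D_k}I_k .
\end{aligned}\tag{1}
$$

Here $\lambda_k>0$ is the susceptibility, $C\ge0$ the contact matrix, $\gamma_k=\gamma_{R_k}+\gamma_{D_k}>0$ the removal rate, and $f_k=\gamma_{D_k}/\gamma_k\in[0,1]$ the fatality ratio. Contacts are *reciprocal* if $C$ is symmetric, which expresses that an encounter involves both participants.

The campaign starts at time $0$. Set

$$N_k=S_k(0)>0,\qquad N=\sum_kN_k,\qquad \epsilon_k=I_k(0)/N_k>0,\qquad \epsilon=\max_k\epsilon_k,$$

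and write $\boldsymbol\epsilon$ for the vector $(\epsilon_k)$. The size of a set $\mathcal A$ of groups is $|\mathcal A|=\sum_{k\in\mathcal A}N_k$.

A *strategy of capacity* $\bar v$ is a measurable input $u\ge0$ with $\sum_ku_k\le\bar v$ that keeps $S\ge0$. This includes every admissible input generated by a feedback law such as MPC. Its death toll is $J(u)=\sum_k\int_0^\infty\gamma_{D_k}I_k\,dt$, and the infimum over these strategies is $J^*(\bar v)$. The *decreasing-age strategy* gives the whole capacity to the oldest group with $S_k>0$. Its toll is $J^{DA}(\bar v)$. A superscript $0$ refers to the epidemic without vaccination.

The analysis uses the per-capita variables

$$s_k=\frac{S_k}{N_k},\quad i_k=\frac{I_k}{N_k},\quad v_k=\frac1{N_k}\int_0^tu_k,\quad c_k=1-s_k-v_k,\quad y_k=\int_0^ti_k .$$

Thus $c_k$ is the fraction infected since time $0$. With $B_{kl}=\lambda_kC_{kl}N_l$, the cumulative force of infection is $\Lambda=By$. The initial ratio of infections to removals in group $k$ is

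$$\mathcal R_k=\frac{(B\boldsymbol\epsilon)_k}{\gamma_k\epsilon_k}.$$

Integration of (1) gives

$$\dot y_k=\epsilon_k+c_k-\gamma_ky_k,\qquad \gamma_ky_k(\infty)=\epsilon_k+c_k(\infty),\qquad J(u)=\sum_kf_kN_k\big(\epsilon_k+c_k(\infty)\big).\tag{2}$$

The capacity constraint implies

$$\sum_kN_kv_k(t)\le\bar vt,\qquad \sum_kN_k\int_0^\infty p\,dv_k\le\bar v\int_0^\infty p\,dt\quad\text{for every } p\ge0.\tag{3}$$

Throughout, $\phi(x)=1-e^{-x}$ and $x_+=\max(x,0)$.

## 3 Capacity Comparison

Both guarantees are proved by examining every cohort formed by the oldest groups. If the cohort is small, no strategy can keep its infections below those of the faster decreasing-age campaign. If it is large, that campaign averts more infections inside it than any strategy can avert in the whole population.

### 3.1 Comparison results for general contact matrices

The classical Kamke comparison principle is used several times [Smith, 1995]. For a locally Lipschitz system whose $k$-th right-hand side is nondecreasing in the other coordinates, a subsolution that starts below a supersolution stays below it. The monotonicity in assertion *ii.* below is a simple case of the type established by Penn and Donnelly [2023a].

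**Lemma 1.** *The following assertions hold for every $C\ge0$.*

*i. Under any strategy,*

$$c_k(t)=\phi(\Lambda_k(t))-\int_0^t\phi\big(\Lambda_k(t)-\Lambda_k(\theta)\big)\,dv_k(\theta)=\int_0^t(1-v_k(\theta))\,e^{\Lambda_k(\theta)-\Lambda_k(t)}\,d\Lambda_k(\theta).\tag{4}$$

*In particular,*

$$(1-v_k)\phi(\Lambda_k)\le c_k\le\phi(\Lambda_k).\tag{5}$$

*ii. Under any strategy, $y\le y^0$, $\Lambda\le\Lambda^0$, $c\le c^0$, and almost everywhere*

$$\frac{d}{dt}(i_k^0-i_k)_+\le s_k^0\big(B(i^0-i)_+\big)_k-\gamma_k(i_k^0-i_k)_++v_k(Bi^0)_k.\tag{6}$$

*iii. Arrange the population along $[0,N]$, oldest first, and let $U_k$ be the interval of length $N_k$ occupied by group $k$. Under the decreasing-age strategy of capacity $V$,*

$$c_k(\infty)\le\bar c_k(V):=\frac1{N_k}\int_{U_k}\phi\big(\Lambda_k^0(x/V)\big)\,dx .$$

**Proof.** The two formulas in (4) follow by solving $\dot s_k=-s_k\dot\Lambda_k-\dot v_k$ and $\dot c_k=(1-v_k-c_k)\dot\Lambda_k$.

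By (2) and (5), $y$ is a subsolution of the system $\dot y_k^0=\epsilon_k+\phi((By^0)_k)-\gamma_ky_k^0$. This gives the three comparisons, and hence $s\ge s^0-v$. Put $F=Bi$ and $F^0=Bi^0$. Since $s_kF_k\ge(s_k^0-v_k)\min(F_k,F_k^0)$,

$$s_k^0F_k^0-s_kF_k\le s_k^0(F_k^0-F_k)_++v_kF_k^0,$$

which yields (6).

For *iii.*, the groups older than $k$ are exhausted by time $\min U_k/V$. The function $S_ke^{\Lambda_k}$ starts at $N_k$ and never increases. After that time it decreases at rate at least $V$ until it vanishes. It is therefore at most the length of $\{x\in U_k:x>Vt\}$. Integrating against $e^{-\Lambda_k}d\Lambda_k$ gives $N_kc_k(\infty)\le\int_{U_k}\phi(\Lambda_k(x/V))\,dx$, and $\Lambda\le\Lambda^0$ concludes the proof. ∎

Define $\bar J(V)=\sum_kf_kN_k(\epsilon_k+\bar c_k(V))$, so that $J^{DA}(V)\le\bar J(V)$. A *cohort* is a set $\mathcal O=\{n,\dots,n_a\}$. If $f_k$ is nondecreasing and

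$$\sum_{k\in\mathcal O}N_k\bar c_k(V)\le\sum_{k\in\mathcal O}N_kc_k(\infty)\tag{7}$$

for every cohort, then summation by parts gives $\bar J(V)\le J(u)$. The same conclusion holds if $f_k\epsilon_k$ is nondecreasing and (7) holds with $N_k/\epsilon_k$ in place of $N_k$.

### 3.2 A bounded factor for reciprocal contacts

**Theorem 1.** *For every $K\ge2$ there is a finite $\kappa$, depending only on $K$, with the following property. Suppose that $C$ is symmetric, that $f_1\le\dots\le f_{n_a}$, that $\epsilon\le1$, and that for all $k,l$,*

$$\frac{\lambda_k}{\lambda_l}\le K,\qquad\frac{\gamma_k}{\gamma_l}\le K,\qquad\frac{\epsilon_k}{\epsilon_l}\le K,\qquad1+\frac1K\le\mathcal R_k\le K .$$

*Then $J^{DA}(\kappa\bar v)\le J^*(\bar v)$ for every $\bar v>0$.*

**Proof.** Rescale time so that $\max_k\gamma_k=1$, and set $T_0=\log(1+1/\epsilon)\ge\log2$. All constants, including those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $K$. The row sums of $B$ are at most $K^2$, and reciprocity gives

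$$\frac{N_k}{\lambda_k}B_{kl}=\frac{N_l}{\lambda_l}B_{lk},\qquad\text{hence}\qquad\sum_kN_k(Bx)_k\lesssim\sum_kN_kx_k\quad\text{for } x\ge0.\tag{8}$$

Fix a strategy of capacity $\bar v$.

*Step 1. Few people can be sheltered.* It is claimed that, for some constant $\alpha\in(0,1)$ and all $t>0$,

$$\big|\{k:\Lambda_k(t)<\underline\Lambda(t)\}\big|\lesssim\bar vt,\qquad\text{where }\ \underline\Lambda(t)=\alpha\min\{\epsilon(e^{\alpha t}-1),1\}.\tag{9}$$

The argument symmetrizes against a decreasing test function, a device familiar from uniqueness proofs for sublinear elliptic equations [Brezis and Oswald, 1986].

Set $x_k=y_k/\epsilon_k$, $\beta_k=\gamma_k\mathcal R_k$ and $P_{kl}=B_{kl}\epsilon_l/(\beta_k\epsilon_k)$. Then $P$ is stochastic and $\Lambda_k=\beta_k\epsilon_k(Px)_k$. Let $\pi_k$ be proportional to $N_k\beta_k\epsilon_k^2/\lambda_k$, normalized so that $\pi_k\asymp N_k$. By (8), $\pi_kP_{kl}$ is symmetric.

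Fix $\rho\in(K/(K+1),1)$, and then $\eta\in(0,1)$ such that $\phi(x)\ge\rho x$ on $[0,K\eta]$. For a level $0<\zeta\le\eta/\epsilon$, put $\hat x_k=\min(x_k,\zeta)$. By (2) and (5),

$$\dot x_k\ge1-\gamma_kx_k+\rho\beta_k\sum_lP_{kl}(1-v_k)(1-v_l)\hat x_l .$$

Let $g\ge0$ be nonincreasing and zero on $[\zeta,\infty)$, with $xg(x)\le1$. The weights $\pi_kP_{kl}(1-v_k)(1-v_l)$ are symmetric, and $(g(x_k)-g(x_l))(\hat x_l-\hat x_k)\ge0$. Therefore

$$
\begin{aligned}
\sum_{k,l}\pi_kP_{kl}(1-v_k)(1-v_l)g(x_k)\hat x_l
&\ge\sum_{k,l}\pi_kP_{kl}(1-v_k)(1-v_l)g(x_k)x_k\\
&\ge\sum_k\pi_kg(x_k)x_k-2\sum_k\pi_kv_k .
\end{aligned}
$$

Moreover $\rho\beta_k-\gamma_k\ge a$, where $a=(\rho(1+1/K)-1)/K\in(0,1)$. It follows that

$$\sum_k\frac{\pi_k}{\beta_k}\,g(x_k)\big[a(1+x_k)-\dot x_k\big]\le2\sum_k\pi_kv_k\lesssim\bar vt .$$

At time $t$, choose $g(x)=\mathbf 1\{x<\min(\zeta,e^{at}-1)\}/(1+x)$. Let $\tau_k\le\infty$ be the time at which $x_k$ reaches $\zeta$. Then $g(x_k)[a(1+x_k)-\dot x_k]$ is almost everywhere the derivative of

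$$\big(a\min(t,\tau_k)-\log(1+\hat x_k(t))\big)_+ .$$

With $\mathcal A=\{k:x_k(t)<\zeta\}$, integration gives $|\mathcal A|\,(at-\log(1+\zeta))\lesssim\bar vt^2$.

For a given $t$, apply this with $\zeta=\min(e^{at/2}-1,\eta/\epsilon)$ to obtain $|\mathcal A|\lesssim\bar vt$. Since $\pi$ is stationary for $P$, the groups with $(P\mathbf 1_{\mathcal A})_k>1/2$ also have total size $\lesssim\bar vt$. Every group with $(P\mathbf 1_{\mathcal A})_k\le1/2$ satisfies $\Lambda_k(t)\ge\beta_k\epsilon_k\zeta/2\ge\epsilon\zeta/(2K^2)$. This proves (9).

The argument also applies with $\bar v=0$. In particular, $\Lambda_k^0(t)\ge\alpha$ for all $k$ and all $t\ge T_0/\alpha$.

*Step 2. Few infections can be averted.* It is claimed that

$$\sum_kN_k\big(c_k^0(\infty)-c_k(\infty)\big)\lesssim\bar vT_0.\tag{10}$$

Let $\xi=y^0(\infty)$ and $L=B\xi$. Then $\gamma_k\xi_k=\epsilon_k+\phi(L_k)$ and $L_k\ge\alpha$, so $L_k\asymp\xi_k\asymp1$. By strict concavity of $\phi$ and compactness, there are constants $\rho_1<1$ and $\eta_1>0$ with the following property. If $\alpha\le x\le x'\le L_k$ and $x'\ge L_k-\eta_1$, then the slope of $\phi$ between $x$ and $x'$ is at most $\rho_1\phi(L_k)/L_k$. For such $x,x'$, and with $\mu_k=\rho_1\gamma_k\xi_k/L_k$,

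$$\phi(x')-\phi(x)\le\mu_k(x'-x),\qquad e^{-x'}\le\mu_k.\tag{11}$$

Let $W_k$ be proportional to $N_kL_k/(\lambda_k\gamma_k)$, normalized so that $W_k\asymp N_k$. By the definition of $\mu_k$ and by (8),

$$\mu_k(B\xi)_k=\rho_1\gamma_k\xi_k,\qquad\sum_kW_k\mu_k(Bx)_k=\rho_1\sum_kW_k\gamma_kx_k\quad\text{for all }x.\tag{12}$$

Put $\nu=(1-\rho_1)/K$. For $t\ge T_0/\alpha$, the gap $d=\xi-y^0$ satisfies

$$\dot d_k=\phi(L_k)-\phi(\Lambda_k^0)-\gamma_kd_k\le\mu_k(Bd)_k-\gamma_kd_k .$$

Hence $d\le\xi e^{-\nu(t-T_0/\alpha)}$ by comparison. Also $i^0=-\dot d\le d$. There is thus a time $t_1\ge T_0/\alpha$, with $t_1\asymp T_0$, after which $\Lambda_k^0\ge L_k-\eta_1$ and $(Bi^0)_k\lesssim e^{-\nu(t-t_1)}$.

Consider

$$\Delta=\sum_kW_k(y_k^0-y_k),\qquad\Gamma=\sum_kW_k(c_k^0-c_k),\qquad X=\sum_kW_k(i_k^0-i_k)_+ .$$

By (5), $c_k^0-c_k\le\phi(\Lambda_k^0)-\phi(\Lambda_k)+v_k$. Together with (2) and (8), this gives a constant $M$ such that

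$$\dot\Delta\le X\le\Gamma\le M(\Delta+\bar vt).$$

In particular, $\Delta(t_1)\le\bar vt_1e^{Mt_1}$.

For $t\ge t_1$, the groups with $\Lambda_k(t)<\alpha$ contribute $O(\bar vt)$ to $\Gamma$ by (9), and (11) applies to all the others. By (12),

$$\dot\Delta=\Gamma-\sum_kW_k\gamma_k(y_k^0-y_k)\le-\nu\Delta+O(\bar vt).$$

At $t_2=(1+M/\nu)t_1$, it follows that $\Delta(t_2)\lesssim\bar vT_0$, and hence $X(t_2)\lesssim\bar vT_0$.

For $t\ge t_2$, (11) gives $s_k^0\le\mu_k$. By (6) and (12),

$$\dot X\le-\nu X+O\big(\bar vt\,e^{-\nu(t-t_2)}\big).$$

Therefore $\Delta(\infty)\le\Delta(t_2)+\int_{t_2}^\infty X\,dt\lesssim\bar vT_0$. By (2), this is (10).

*Step 3. Comparison of cohorts.* Let $V=\kappa\bar v$ and $\delta=\alpha/8$, and let $\mathcal O$ be a cohort of size $b$. Since $B\boldsymbol\epsilon\le K\boldsymbol\epsilon$, one has $\Lambda_k^0(t)\le\epsilon(e^{Kt}-1)$. By the inequality $e^{\delta x}-1\le\delta(e^x-1)$, this is at most $\delta$ for $t\le\delta T_0/K$.

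Suppose first that $b\le\delta VT_0/K$. The left side of (7) is then at most

$$b\min\{\epsilon(e^{Kb/V}-1),\delta\}.$$

Take $t=\alpha_1b/\bar v$, where $\alpha_1$ is a small enough constant. By (3) and (9), the groups with $v_k(t)>1/2$ or $\Lambda_k(t)<\underline\Lambda(t)$ have total size at most $b/2$. By (5), the right side of (7) is at least

$$\frac b4\,\phi(\underline\Lambda(t))\ge\frac b8\,\underline\Lambda(t)=b\delta\min\{\epsilon(e^{\alpha\alpha_1b/\bar v}-1),1\}.$$

Thus (7) holds as soon as $\kappa\ge K/(\delta\alpha\alpha_1)$.

Suppose now that $b>\delta VT_0/K$. The integrand defining $\bar c_k(V)$ never exceeds $c_k^0(\infty)$, and $c_k^0(\infty)\ge\phi(\alpha)\ge4\delta$. For $x\le\delta VT_0/K$, the integrand is at most $\delta$. Hence

$$\sum_{k\in\mathcal O}N_k\big(c_k^0(\infty)-\bar c_k(V)\big)\ge3\delta^2\kappa\bar vT_0/K .$$

For a large enough constant $\kappa$, this exceeds the bound (10). Since every term of (10) is nonnegative, (7) follows. ∎

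### 3.3 An explicit factor for contacts in shared settings

The factor can be computed under two further assumptions.

**(A1)** Contacts take place in settings $j$, with proportionate mixing inside each. That is, $C_{kl}=\sum_jq_{kj}q_{lj}$ for some matrix $q\ge0$. The settings may overlap and their number is arbitrary.

**(A2)** $\gamma_k=\gamma$ and $\mathcal R_k=\mathcal R>1$ for all $k$. The prevalence is then in a stable age distribution, with growth rate $r=\gamma(\mathcal R-1)$.

The *transmission weight* of an individual of group $k$ is $w_k=\epsilon_k^2/\lambda_k$. This is the type of importance weight derived from reciprocity by Wallinga et al. [2010]. When all $\epsilon_k$ are equal, $w_k$ is proportional to the contact rate $\sum_lC_{kl}N_l$. For $H\ge1$, define

$$\kappa^*(\mathcal R,H)=A+\sqrt{A^2+H-1},\qquad A=1+\frac{H}{\mathcal R-1}.\tag{13}$$

**Theorem 2.** *Let $\mathcal R>1$, $H\ge1$ and $\kappa>\kappa^*(\mathcal R,H)$. There is $\eta>0$, depending only on these three numbers, with the following property. If (A1) and (A2) hold and $w_k/w_l\le H$ for all $k,l$, then*

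$$J^{DA}(\kappa\bar v)\le\bar J(\kappa\bar v)\le J^*(\bar v)$$

*in each of the following cases:*

*i. (fast campaign) $f_k\epsilon_k$ is nondecreasing in $k$, and $\epsilon\,e^{rN/(\kappa\bar v)}\le\eta$;*

*ii. (equal exposure) $f_k$ is nondecreasing in $k$, $\epsilon_k=\epsilon\le\eta$ for all $k$, and $\bar v>0$ is arbitrary.*

**Proof.** Rescale time so that $\gamma\mathcal R=1$. The growth rate becomes $h=1-\gamma=1-1/\mathcal R$, and $B\boldsymbol\epsilon=\boldsymbol\epsilon$. Since $s^0\le1$, comparison gives

$$\Lambda_k^0(t)\le\epsilon_k(e^{ht}-1)/h.\tag{14}$$

Multiply the weights by a constant so that $1\le w_k\le H$. Fix a strategy of capacity $\bar v$, and let $V=\kappa\bar v$.

*Step 1. An inequality for the settings.* Discard the zero columns of $q$ and define

$$n_j=\sum_lq_{lj}N_l\epsilon_l,\qquad Y_j=\frac1{n_j}\sum_lq_{lj}N_ly_l,\qquad Q_{kj}=\frac{\lambda_kq_{kj}n_j}{\epsilon_k},\qquad m_{kj}=N_kw_kQ_{kj}.$$

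The rows of $Q$ sum to one, and $\Lambda_k=\epsilon_k(QY)_k$. For fixed $j$, $m_{kj}$ is proportional to $q_{kj}N_k\epsilon_k$. Thus $Y_j$ is the mean of $y_k/\epsilon_k$ with weights $m_{kj}$, and (2) gives

$$\sum_km_{kj}\big[1+c_k/\epsilon_k-\gamma Y_j-\dot Y_j\big]=0 .$$

At a given time, let $g\ge0$ be nonincreasing, let $\Phi\ge0$ be concave and nondecreasing, and let $a_k\in[0,1]$ satisfy $c_k/\epsilon_k\ge(1-a_k)\Phi((QY)_k)$. Jensen's inequality and Chebyshev's sum inequality give

$$(Qg(Y))_k\,\Phi((QY)_k)\ge(Qg(Y))_k\,(Q\Phi(Y))_k\ge\sum_jQ_{kj}\,g(Y_j)\Phi(Y_j).$$

Multiplying the previous identity by $g(Y_j)$ and summing over $j$ therefore yields

$$\sum_{k,j}m_{kj}\,g(Y_j)\big[1+(1-a_k)\Phi(Y_j)-\gamma Y_j-\dot Y_j\big]\le0.\tag{15}$$

*Step 2. A price for doses.* For $\hat h\in(0,1)$, let $\kappa_{\hat h}$ be the value of (13) with $A=1+H(1-\hat h)/\hat h$. It is continuous in $\hat h$, and $\kappa_h=\kappa^*$. For $t_*>\tau>0$, set

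$$\chi(\theta)=\frac{(t_*-\theta)_+}{\hat h(t_*-\tau)},\qquad p=\chi+(H-1)(\chi-1)_+ .$$

With $x=\tau/(\hat h(t_*-\tau))$, one has $\chi(0)=x+1/\hat h$ and

$$\int_0^\infty p\,d\theta=\frac{\tau}{2x}\Big[\chi(0)^2+(H-1)(\chi(0)-1)^2\Big]=\tau\Big[A+\frac{Hx}2+\frac{A^2+H-1}{2Hx}\Big].$$

Given $\hat h$ and $\tau$, choose $t_*$ so that $Hx=\sqrt{A^2+H-1}$. Then

$$p\ge0,\qquad1+w_k(\chi-1)\le p,\qquad\int_0^\infty p\,d\theta=\kappa_{\hat h}\tau.\tag{16}$$

*Step 3. Small cohorts.* Choose $\ell>0$ so small that $h'=\phi(\ell)/\ell-\gamma$ is positive and

$$\kappa_{h'}\,e^{\ell}\,h/h'\le\kappa,\qquad\kappa(1-\ell/h)>\kappa^*.\tag{17}$$

Put $\sigma(\zeta)=\log(1+h'\zeta)/h'$. Let $\theta_k\in[0,\infty]$ be a random time with $\mathbb P(\theta_k\le t)=v_k(t)$. It is claimed that

$$\sum_{k,j}N_kQ_{kj}\,\mathbb P\big(Y_j(\theta_k)<\zeta\big)\le\kappa_{h'}\,\bar v\,\sigma(\zeta)\qquad\text{for }0<\zeta\le\ell/\epsilon.\tag{18}$$

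Use Step 2 with $\hat h=h'$ and $\tau=\sigma(\zeta)$. By (5), inequality (15) applies at time $t$ with

$$a_k=v_k,\qquad\Phi(Y)=\frac{\phi(\ell)}{\ell}\min(Y,\zeta),\qquad g(Y)=\frac{\mathbf 1\{Y<\zeta,\ \sigma(Y)<t\}}{1+h'Y}.$$

The factor multiplying $m_{kj}$ vanishes once $Y_j\ge\zeta$. Before that, it is almost everywhere at least

$$\frac{d}{dt}\big(t-\sigma(Y_j)\big)_+-\frac{v_k}{h'} .$$

Let $t_j$ be the smaller of $t_*$ and the time at which $Y_j$ reaches $\zeta$. Integrating over $[0,t_*]$ and using $\int_0^{t_j}v_k\,dt=\mathbb E(t_j-\theta_k)_+$ gives

$$\sum_{k,j}m_{kj}\,\mathbb E\big[(t_j-\theta_k)_+-h'(t_j-\tau)_+\big]\ge0 .$$

Let $E_{kj}$ be the event $Y_j(\theta_k)<\zeta$. Outside this event, $t_j\le\theta_k$ and the bracket is nonpositive. On it, $t_j\in[\min(\theta_k,t_*),t_*]$. The bracket is nondecreasing in $t_j$ on that interval because $h'<1$. It is thus at most its value at $t_j=t_*$, which is $h'(t_*-\tau)(\chi(\theta_k)-1)$. Consequently,

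$$\sum_{k,j}N_kQ_{kj}\,\mathbb E\big[w_k(\chi(\theta_k)-1)\mathbf 1_{E_{kj}}\big]\ge0 .$$

Adding this nonnegative quantity to the left side of (18) and using (16) bounds that side by $\sum_kN_k\mathbb E\,p(\theta_k)$. Now (3) proves (18).

Next, apply the second formula of (4) at the time when $\Lambda_k$ reaches $\ell\epsilon_k/\epsilon$, or at infinity if it never does. By concavity of the minimum,

$$c_k(\infty)\ge e^{-\ell}\,\mathbb E\min\{\Lambda_k(\theta_k),\ell\epsilon_k/\epsilon\}\ge e^{-\ell}\epsilon_k\sum_jQ_{kj}\int_0^{\ell/\epsilon}\mathbb P\big(Y_j(\theta_k)\ge\zeta\big)\,d\zeta .$$

Let $\sigma_0(\zeta)=\log(1+h\zeta)/h$, and note that $\sigma(e^\ell\zeta)\le e^\ell(h/h')\sigma_0(\zeta)$. For a cohort $\mathcal O$ of size $b$, (18) and (17) give

$$\sum_{k\in\mathcal O}\frac{N_kc_k(\infty)}{\epsilon_k}\ge e^{-\ell}\int_0^{\ell/\epsilon}\big(b-\kappa_{h'}\bar v\sigma(\zeta)\big)_+d\zeta\ge\int_0^{\ell e^{-\ell}/\epsilon}\big(b-V\sigma_0(\zeta)\big)_+d\zeta .$$

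On the other hand, (14) gives

$$\sum_{k\in\mathcal O}\frac{N_k\bar c_k(V)}{\epsilon_k}\le\int_0^b\frac{e^{hx/V}-1}{h}\,dx=\int_0^\infty\big(b-V\sigma_0(\zeta)\big)_+d\zeta .$$

The two right-hand sides coincide when

$$\epsilon e^{hb/V}\le\eta_0:=h\ell e^{-\ell}.\tag{19}$$

This proves case *i.* In case *ii.*, it proves (7) for every cohort that satisfies (19).

*Step 4. Total number of averted infections.* Assume from now on that all $\epsilon_k$ equal $\epsilon$, and put $T=\log(1/\epsilon)/h$. Limits are taken as $\epsilon\to0$. They are uniform over populations, contact matrices, capacities and strategies.

The matrix $B$ is now stochastic. Without vaccination, all groups share one trajectory, with $y_k^0=\Lambda_k^0=\Lambda^0$ and

$$\dot\Lambda^0=i^0=\epsilon+\phi(\Lambda^0)-\gamma\Lambda^0 .$$

Let $L=\Lambda^0(\infty)$ and $z=\phi(L)$. Then $\gamma L=\epsilon+z$, and $1-z=e^{-L}\le z/L<\gamma$ shows that $z>h$. It is claimed that

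$$\sum_kN_k\big(z-c_k(\infty)\big)\le(1+o(1))\,\kappa^*z\,\bar vT.\tag{20}$$

Fix $\delta>0$ and let $\tau=(1+\delta)T$. Since $\phi(x)/x-\gamma\to h$ as $x\to0$, the solution $\Lambda^0$ reaches a positive level independent of $\epsilon$ by time $(1+\delta/2)T$. From there, concavity of its right-hand side gives $\dot\Lambda^0\ge\nu(L-\Lambda^0)$, with $\nu>0$ independent of $\epsilon$. Hence

$$L-\Lambda^0(\tau)\to0,\qquad\int_\tau^\infty t^2\big(L-\Lambda^0(t)\big)\,dt\to0.\tag{21}$$

Also $i^0\le\gamma(L-\Lambda^0)$.

Write $Z_j=\epsilon Y_j\le\Lambda^0$, and set

$$\Delta=\sum_kN_kw_k(\Lambda^0-y_k)=\sum_{k,j}m_{kj}(\Lambda^0-Z_j),\qquad X=\sum_kN_kw_k(i^0-i_k)_+ .$$

By reciprocity, the weights $N_kw_k$ are stationary for $B$. Thus (6) gives $\dot X\le(s^0-\gamma)X+H\bar vt\,i^0$. Since $di^0/dt=(s^0-\gamma)i^0$ and $X(0)=0$, it follows that

$$\dot\Delta\le X\le H\bar vt^2i^0/2 .$$

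Let $d_k=1-c_k(\infty)/z$. By (2) and (21), uniformly for $t\ge\tau$,

$$\gamma\Delta(t)\ge\gamma\Delta(\infty)-o(1)\bar v=z\sum_kN_kw_kd_k-o(1)\bar v.\tag{22}$$

For $t>0$, apply (15) with $\Phi(Y)=\phi(\epsilon Y)/\epsilon$, $g=1/\Phi$ and $a_k=1-c_k/\phi(\Lambda_k)$. With $G(x)=1+(\epsilon-\gamma x)/\phi(x)$, it reads

$$\sum_{k,j}m_{kj}\Big[G(Z_j)-\frac{\dot Z_j}{\phi(Z_j)}\Big]\le\sum_kN_kw_ka_k .$$

The bracket vanishes when $Z_j$ is replaced by $\Lambda^0$. Subtract this identity and integrate up to a time $t_*$. Because $Z_j/\Lambda^0\to1$ as $t\to0$, the derivative terms contribute $\int_{Z_j(t_*)}^{\Lambda^0(t_*)}dx/\phi(x)\ge0$. Therefore

$$\int_0^{t_*}\sum_{k,j}m_{kj}\big[G(Z_j)-G(\Lambda^0)\big]dt\le\sum_kN_kw_k\int_0^{t_*}a_k\,dt.\tag{23}$$

To bound the left side, note that $\psi(x)=x/\phi(x)$ is increasing and convex, with $\psi(0)=1$. Hence

$$G(Z_j)-G(\Lambda^0)\ge\gamma\big(\psi(\Lambda^0)-\psi(Z_j)\big)\ge\gamma\,\frac{\psi(\Lambda^0)-1}{\Lambda^0}\,(\Lambda^0-Z_j)\ge0 .$$

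The quotient increases with time. Denote its value at time $\tau$ by $\hat h/z$. By (21), $\hat h=1-z/L+o(1)\to h$. Take $t_*$, $\chi$ and $p$ from Step 2 for these $\hat h$ and $\tau$. By (22), the left side of (23) is at least

$$\hat h(t_*-\tau)\Big[\sum_kN_kw_kd_k-o(1)\bar v\Big].$$

To bound the right side, put $\omega_k(\theta)=\phi(L-\Lambda_k(\theta))/z\in[0,1]$. For $x_0\ge0$, the ratio $\phi(x-x_0)/\phi(x)=1-(e^{x_0}-1)/(e^x-1)$ is nondecreasing in $x$. So (4) gives $a_k(t)\le\int_0^t\omega_k\,dv_k$, and (23) yields

$$\sum_kN_kw_kd_k\le\sum_kN_kw_k\int_0^\infty\chi\,\omega_k\,dv_k+o(1)\bar v.\tag{24}$$

Finally, the function $x\mapsto\phi(x)-\int_0^\infty\phi(x-\Lambda_k(\theta))\,dv_k(\theta)$ has derivative $s_k(\infty)e^{\Lambda_k(\infty)-x}\ge0$. Comparing its values at $\Lambda_k(\infty)$ and at $L$ gives $d_k\ge\int_0^\infty\omega_k\,dv_k$. Multiply this by $N_k(w_k-1)$, sum over $k$, and subtract from (24). By (16) and (3),

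$$\sum_kN_kd_k\le\sum_kN_k\int_0^\infty\big[1+w_k(\chi-1)\big]\omega_k\,dv_k+o(1)\bar v\le\kappa_{\hat h}\bar v\tau+o(1)\bar v .$$

Since $\delta$ is arbitrary, (20) follows.

*Step 5. Large cohorts.* A cohort that violates (19) has size $b>Vt_0$, where $t_0=\log(\eta_0/\epsilon)/h=(1-o(1))T$. By (14), $\Lambda^0(t_0)\le\ell$. Hence

$$\sum_{k\in\mathcal O}N_k\big(z-\bar c_k(V)\big)\ge Vt_0(z-\ell)\ge(1-o(1))\,\kappa(1-\ell/h)\,z\bar vT .$$

By (17), this exceeds the bound (20) for small $\epsilon$. Thus (7) holds for every cohort. ∎

The theorem also gives a guarantee without extra capacity.

**Corollary 1.** *In case ii. of Theorem 2,*

$$J^0-J^{DA}(\bar v)\ge\frac1\kappa\big(J^0-J^*(\bar v)\big).$$

**Proof.** Let $f(x)=f_k$ on $U_k$ and $f(x)=0$ for $x>N$. This function is nonincreasing, and

$$\frac{J^0-\bar J(V)}{V}=\int_0^\infty f(Vt)\big[z-\phi(\Lambda^0(t))\big]dt .$$

The quotient is therefore nonincreasing in $V$. Compare $V=\bar v$ with $V=\kappa\bar v$, and apply Lemma 1 and Theorem 2. ∎

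## 4 Results and Discussion

### 4.1 Extremal populations

It remains to show that $\kappa^*$ is the exact threshold. A *fixed schedule* is an input $u(\cdot)$ chosen in advance. Doses that it assigns to a group with no susceptible individuals are dropped.

**Theorem 3.** *Let $\mathcal R>1$, $H\ge1$ and $\bar v>0$. There are instances with the following properties, all satisfying (A1), (A2), $w_k/w_l\le H$ and $\epsilon_k=\epsilon$, with $f_k$ nondecreasing.*

*i. For $0<\kappa<\kappa^*$, there is a sequence of instances along which $\epsilon e^{rN/(\kappa\bar v)}\to0$ and $J^{DA}(\kappa\bar v)/J^*(\bar v)\to\infty$.*

*ii. Let $\kappa,\delta>0$. For every small enough $\epsilon$, there is a finite family of instances that differ only in $C$, share the same trajectory without vaccination, and have $J^*(\bar v)<J^0$. Every fixed schedule of capacity $\kappa\bar v$ has, on some member of the family, a death toll $J$ with*

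$$J^0-J\le\Big(\frac{\kappa}{\kappa^*}+\delta\Big)\big(J^0-J^*(\bar v)\big).$$

*The same holds for the decreasing-age strategy of capacity $\kappa\bar v$.*

**Proof.** Take $\gamma=1/\mathcal R$, with $h$, $T$, $L$ and $z$ as above. Each group receives a weight $w_k\in\{1,H\}$, has $\lambda_k=1/w_k$, and belongs to one setting. Inside a setting of total weight $W=\sum N_lw_l$, put $C_{kl}=w_kw_l/W$. There are no other contacts. Then (A1) and (A2) hold, and the trajectory without vaccination does not depend on the division into settings.

*The building block.* Let $x=h/\kappa^*$. A *pair* consists of $W(h-x)/H$ people of weight $H$ and $W(1-h+x)$ people of weight $1$, forming two consecutive age groups. All pairs have the same positive fatality ratio. The size of a pair is

$$b=\frac{hW}{H}\Big(A+\frac{H-1}{\kappa^*}\Big).$$

Suppose that a pair has its own setting and is vaccinated at rate $\bar v$, beginning with weight $H$. As in Lemma 1.*iii*, the susceptible share of its weight is at most $1-a(t)$. Here $a$ rises from $0$ to $h-x$ at speed $H\bar v/W$, and then to $1$ at speed $\bar v/W$. The force of infection $F$ satisfies $F(0)=\epsilon$ and $\dot F\le(h-a)F$. Since $(\kappa^*)^2=2A\kappa^*+H-1$,

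$$\log\frac F\epsilon\le\frac W{\bar v}\Big(\frac{h^2-x^2}{2H}+\frac{x^2}2\Big)=\frac{hb}{\kappa^*\bar v}.$$

Nobody in the pair is susceptible after time $b/\bar v$. Its two groups therefore satisfy

$$c_k(\infty)\le\frac b{\bar v}\,\epsilon\,e^{hb/(\kappa^*\bar v)}.\tag{25}$$

*Assertion i.* Fix $n$ with $1-1/n>\kappa/\kappa^*$. Take $n$ identical pairs in separate settings, with total size $N=\kappa\bar vT/2$. Then $\epsilon e^{hN/(\kappa\bar v)}=\sqrt\epsilon$. If the capacity $\bar v$ is divided equally among the pairs, (25) shows that the total number of infections, initial ones included, is at most

$$N\epsilon^{\,1-\kappa/(2\kappa^*)+o(1)}.$$

The decreasing-age campaign of capacity $\kappa\bar v$ ends by time $T/2$. By (14), the infected fractions stay below $\sqrt\epsilon/h$. The campaign therefore reaches the youngest pair no earlier than $(1-1/n-o(1))T/2$. Until then, prevalence in that pair grows at rate $h-o(1)$. This pair alone has at least

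$$N\epsilon^{\,1-(1-1/n)/2+o(1)}$$

infections. By the choice of $n$, the ratio of the death tolls diverges.

*Assertion ii.* Fix $\kappa_1<\kappa^*$. Take $n$ identical pairs of size $b=\kappa_1\bar vT$, and add a youngest group of size $N_1$, with weight $1$ and $f_1=0$. In the $j$-th instance, pair $j$ has its own setting, and everyone else shares a second one. By (25), vaccinating pair $j$ at rate $\bar v$ averts $(1-o(1))\kappa_1z\bar vT$ infections in it as $\epsilon\to0$.

Now fix $\epsilon$ and consider a schedule of capacity $V=\kappa\bar v$. Some pair $j$ is assigned at most $V/\sqrt n$ doses before time $\sqrt n$. Choose the corresponding instance. By continuous dependence on bounded time intervals and $c_k(\infty)\ge c_k(t)$, the number of infections averted in pair $j$ tends to zero as $n\to\infty$, uniformly over schedules.

For the decreasing-age strategy, the same conclusion holds with $j$ the youngest pair. That pair is reached only after at least $(1-z)(n-1)b$ doses.

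Fix a large $n$ and let $N_1\to\infty$. The vaccinated share of the weight of the large setting is at most $HVt/N_1$. Its cumulative force of infection thus converges to $\Lambda^0$ on bounded intervals, uniformly over strategies. It is nondecreasing and bounded by $\Lambda^0$, so the convergence is uniform on $[0,\infty]$. By (4) and (3), the number of infections averted in the other pairs is, in the limit, at most

$$V\int_0^\infty\phi\big(L-\Lambda^0(\theta)\big)\,d\theta .$$

By (21), this is at most $(1+o(1))\kappa z\bar vT$ as $\epsilon\to0$. The assertion follows by choosing, in this order, $\kappa_1$ close to $\kappa^*$, $\epsilon$ small, $n$ large and $N_1$ large. ∎

### 4.2 Discussion

Assertion *i.* of Theorem 3 shows that both cases of Theorem 2 are sharp. Just above $\kappa^*$, the decreasing-age strategy matches the optimum. Just below it, the ratio of death tolls is unbounded. Assertion *ii.*, with $\kappa=1$, shows that Corollary 1 is sharp as well. Some values are listed in Table 1.

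| | $H=1$ | $H=2$ | $H=4$ |
|---|---|---|---|
| $\mathcal R=1.5$ | 6 | 10.10 | 18.17 |
| $\mathcal R=3$ | 3 | 4.24 | 6.46 |
| $\mathcal R=6$ | 2.4 | 3.12 | 4.30 |
| $\mathcal R\to\infty$ | 2 | 2.41 | 3 |

*Table 1: The sharp capacity factor $\kappa^*(\mathcal R,H)$.*

For $H=1$, the factor is $2\mathcal R/(\mathcal R-1)$. The term $\mathcal R/(\mathcal R-1)$ is the classical saving from herd immunity. The factor $2$ is the effect of timing: slowing the epidemic in a chosen setting doubles the time available to vaccinate it. For large $\mathcal R$, the factor tends to $1+\sqrt H$. In that limit, the value of targeting high-contact individuals grows only as the square root of their relative weight.

Reciprocity cannot be removed from Theorem 1. Take two groups with $\lambda_k=1$, $\gamma_k=1/2$, equal $\epsilon_k$, equal $f_k>0$, $N_1=\bar v$, and

$$B=\begin{pmatrix}1&0\\1&0\end{pmatrix}.$$

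All the other hypotheses hold with $K=2$. Vaccinating group 1 keeps both infected fractions at $O(\epsilon)$. Under the decreasing-age strategy with any fixed capacity, the infected fraction of group 2 tends to $z>1/2$ as $N_2\to\infty$.

The fatality ratios enter the two guarantees only through summation by parts. Theorem 1 and case *ii.* of Theorem 2 therefore hold simultaneously for every burden per infection that is nondecreasing with age, including the number of infections itself.

The bounds concern the worst case, and the gain in a given population can be much smaller. They are proved for the continuous-time model. The Walloon simulation of Sonveaux et al. [2026] uses a daily discretization and unequal removal rates, so Theorem 2 does not assign it a numerical factor.

## 5 Conclusion

Under reciprocal contacts, fatality nondecreasing with age, and bounded heterogeneity in a growing epidemic, the minimal death toll is enclosed by two runs of the same elementary policy:

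$$J^{DA}(\kappa\bar v)\le J^*(\bar v)\le J^{DA}(\bar v).$$

No optimization method is then worth more than a constant factor of capacity, however finely the population is divided. Under the assumptions of Theorem 2, the sharp factor is $\kappa^*(\mathcal R,H)$. With equal exposure, the decreasing-age strategy matches the best worst-case guarantee available to any fixed schedule that ignores the contact matrix.

The sharp factor remains unknown for general symmetric contact matrices, for unequal removal rates, for a prevalence that is not small, and for slow campaigns with unequal exposure. Imperfect vaccines are a further natural direction.
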